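# A Sharp Smoothness Threshold for the Oracle Assumption of Partitioned Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The partitioned optimization framework of Audet, Bouchet and Bourdin fixes a few combinations of the variables and lets an oracle solve the remaining subproblem globally. Its convergence analysis assumes that this oracle is piecewise uniformly continuous. We determine when this assumption is generic in the sense of Baire. We consider coercive finite-dimensional objectives of class $C^k$, $k\ge2$, with $d$ fixed variables ranging over a ball and unconstrained subproblems. The assumption is then generic if and only if $d\le 2\lfloor k/2\rfloor$. Above this threshold, we construct an open set in which a generic objective admits no such oracle, although each subproblem has at most $d+1$ solutions. At or below it, a generic objective admits one, with a number of pieces bounded in terms of $d$ alone. For subproblems in one variable, the same threshold decides whether the oracle can generically be replaced, exactly, by finitely many monotone descents whose starting points depend continuously on the fixed variables.

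## 1 Introduction

We study the problem

$$\underset{(x,z)\in\mathbb R^d\times\mathbb R^m}{\text{minimize}}\quad\varphi(x,z)\quad\text{subject to}\quad x\in X,\tag{$\mathbf P_{\rm ini}$}$$

where $X$ is the closed unit ball of $\mathbb R^d$, and $\varphi$ is of class $C^k$, with $k\ge2$, and coercive in $z$. The *partitioned optimization framework* (POf) of Audet, Bouchet and Bourdin [1] treats $x$ as the index of the partition set $\{x\}\times\mathbb R^m$. An *oracle* $\gamma$ returns a global minimizer $\gamma(x)$ of $\varphi$ on that set, and a derivative-free method minimizes $\Phi\triangleq\varphi\circ\gamma$. The analysis in [1] supposes that $\gamma$ is uniformly continuous on each set of a locally finite partition of $X$. We ask how smooth $\varphi$ must be for this to be typical.

### 1.1 Illustrative example with a quartic subproblem

Take $d=3$, $m=1$ and $\varphi(x,t)\triangleq t^4+x_2t^2+x_1t$. The function $t\mapsto t^4+x_2t^2-|x_1|t$ has a unique minimizer $s(x)$ on $\mathbb R_+$, which is continuous in $x$. One of $\pm s(x)$ solves the subproblem, so two pieces suffice.

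Now perturb $\varphi$ slightly, near the origin. For a generic perturbation in the $C^4$ topology, finitely many pieces still suffice. For a generic perturbation in the $C^3$ topology, no finite number does, however the oracle breaks ties.

Informally, a global minimizer with zero second derivative survives every small perturbation. Near it, the subproblem can be flattened at negligible cost in $C^3$, which makes room for a second global minimizer. The third index $x_3$ makes this pair survive further perturbations, so the construction repeats at every scale.

### 1.2 Motivation for this work

The authors of [1] expect their assumptions to be mild [1, Remark 2], but report having no generic rule that guarantees them [1, Section 7.1]. We give such a rule, and show that it cannot be extended by one index or to one derivative fewer.

They also identify the global oracle as the demanding part of the POf, and propose to replace it with a local solver [1, Section 7.2]. A natural way to keep their guarantees is to run that solver from several initial guesses adapted to $x$. Our construction shows when this cannot work.

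### 1.3 Contribution and outline of this work

Throughout, $\kappa\triangleq2\lfloor k/2\rfloor$. Our main result, Theorem 1, shows that if $d>\kappa$, the oracle assumption fails generically near an explicit objective. Theorem 2 shows that if $d\le\kappa$, both assumptions of [1] hold generically. These two results are valid for every $m\ge1$. Theorem 3 deduces, for $m=1$, the same threshold for multistart oracles.

Section 2 reviews the literature. Section 3 states and proves Theorems 1 and 2. Section 4 treats multistart oracles and composite problems. Section 5 discusses the scope of the results.

## 2 Review of related literature

Generic parametric problems are a classical subject. Jongen, Jonker and Twilt [8] describe the critical points of generic one-parameter families. Bryzgalova [5] and Matov [10] classify the singularities of value functions of generic $C^\infty$ families. The bound of $d+1$ global minimizers is a classical consequence of multijet transversality [7]. To our knowledge, these works do not determine the smoothness needed for a given number of parameters, and do not exhibit generic failure below it.

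In bilevel optimization, Bolte, Lê, Pauwels and Vaiter [4] obtain finitely many smooth branches of local minimizers under a parametric Morse condition. They show that this condition is not dense, and that generic semialgebraic problems satisfy it on a dense open set of parameters. The assumption of [1] also constrains the oracle near the remaining parameters, and our obstruction lies there. Learning several initial guesses as functions of the parameter is studied empirically by Sharony et al. [13].

Our proofs borrow several ideas. Combining a persistent degeneracy with a category argument is the scheme of Newhouse's construction of infinitely many sinks [11], and our category step follows Fort [6]. The positive result uses transversality [7], semialgebraic dimension theory [3], a derivation of Cantor–Bendixson type, and Ostrand's theorem [12]. The main new steps are the persistence of flat global minimizers under perturbations with only $\kappa$ derivatives (Lemma 4), and a matching codimension bound valid for every $m$ (Lemma 7).

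## 3 Formal framework and related theoretical results

Section 3.1 states the lower bound and Section 3.2 the matching positive result. The proofs are in Section 3.3.

**Notation:** We fix $d,m\ge1$ and $k\ge2$. The space $\mathcal F^k$ consists of the $C^k$ functions $\varphi$ on $\mathbb R^d\times\mathbb R^m$ such that $\varphi(x,z)-\|z\|^2$ has bounded derivatives of orders $0,\dots,k$. It is complete for the uniform $C^k$ distance. A property is *generic* in an open subset of $\mathcal F^k$ if it holds on a countable intersection of dense open subsets of it. We write $\chi(x,z)\triangleq x$ and

$$Z_\varphi(x)\triangleq\operatorname{argmin}\varphi(x,\cdot),\qquad M_\varphi\triangleq\{(x,z):x\in X,\ z\in Z_\varphi(x)\}.$$

A set is *ample* if it lies in the closure of its interior. A *cutoff* is a compactly supported $C^\infty$ function with values in $[0,1]$.

### 3.1 The assumptions and their failure above the threshold

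An *oracle* is any map $\gamma:X\to M_\varphi$ with $\chi(\gamma(x))=x$. Since $X$ is compact, a locally finite partition of $X$ is finite. The requirements of [1] on $\chi$ and $\varphi$ hold automatically here, so its Assumptions 1 and 2 reduce to the following.

**Assumption 1.** There is a finite partition $X=\sqcup_iX_i$ such that each $\gamma_{|X_i}$ is uniformly continuous.

**Assumption 2.** The sets $X_i$ are moreover ample.

We restate these assumptions without reference to the way ties are broken.

**Definition 1.** The number $N(\varphi)$ is the least $n$ for which there exist continuous maps $s_1,\dots,s_n:X\to\mathbb R^m$ such that, for all $x\in X$, some $s_i(x)$ lies in $Z_\varphi(x)$. It is $+\infty$ if there is no such $n$.

**Proposition 1.** *Let $\varphi\in\mathcal F^k$. If some oracle satisfies Assumption 1, then $N(\varphi)<+\infty$. If $N(\varphi)<+\infty$, then some oracle satisfies Assumptions 1 and 2 with at most $N(\varphi)$ pieces.*

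Write $z=(t,w)\in\mathbb R\times\mathbb R^{m-1}$. For $d>\kappa$, fix a cutoff $\beta(x,t)$ equal to $1$ near the origin, and define

$$f_0(x,t)\triangleq\beta(x,t)\Big(t^{\kappa+2}+\sum_{i=1}^{\kappa}x_it^i\Big)+(1-\beta(x,t))\,t^2,\qquad\varphi_0(x,t,w)\triangleq f_0(x,t)+\|w\|^2.$$

**Theorem 1.** *Let $d>\kappa$. There is an open neighbourhood $\mathcal U$ of $\varphi_0$ in $\mathcal F^k$ such that, for generic $\varphi\in\mathcal U$:*

*a) $Z_\varphi(x)$ has at most $d+1$ elements for all $x\in X$;*

*b) $N(\varphi)=+\infty$, so no oracle satisfies Assumption 1.*

**Remark 1.** Isolated counterexamples to Assumption 1 are easy to build from a subproblem with a circle of solutions. Theorem 1 differs in that the solution sets are finite and a generic small perturbation leaves the failure in place. All oracles are bounded here, so Assumption 1 excludes more than the locally unbounded oracles mentioned in [1, Remark 2].

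**Remark 2.** The set $\mathcal U$ cannot be all of $\mathcal F^k$, because objectives near $\|z\|^2$ are strongly convex in $z$ and have $N(\varphi)=1$.

### 3.2 Validity of the assumptions up to the threshold

**Theorem 2.** *Let $d\le\kappa$. A generic $\varphi\in\mathcal F^k$ satisfies $N(\varphi)\le(d+1)^{2d}$, so some oracle satisfies Assumptions 1 and 2.*

By Baire's theorem, Theorems 1 and 2 show that the existence of an oracle satisfying Assumption 1 is generic in $\mathcal F^k$ if and only if $k\ge2\lceil d/2\rceil$.

**Remark 3.** The threshold does not depend on $m$. One or two indices need two derivatives, three or four indices need four, and so on. We have not tried to optimize the bound $(d+1)^{2d}$.

### 3.3 Proofs of Theorems 1 and 2

#### 3.3.1 Technical lemmas on the framework

Our first lemma records the stability of solutions.

**Lemma 1.** *If $\varphi_n\to\varphi$ in $\mathcal F^k$ and $y_n\in M_{\varphi_n}$, then $(y_n)$ is bounded and its accumulation points lie in $M_\varphi$. In particular, $M_\varphi$ is compact.*

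*Proof.* Comparing with $z=0$ shows that every $z\in Z_{\varphi_n}(x)$ satisfies $\|z\|^2\le2\sup_{x',z'}\big|\varphi_n(x',z')-\|z'\|^2\big|$. Minimality passes to the limit by uniform convergence. ∎

*Proof of Proposition 1.* A uniformly continuous map on $X_i$ extends continuously to $\mathrm{cl}(X_i)$, and then to $X$ by Tietze's theorem. This proves the first claim.

Conversely, take $s_i$ as in Definition 1. The sets $K_i\triangleq\{x\in X:s_i(x)\in Z_\varphi(x)\}$ are compact and cover $X$. The sets $O_i\triangleq\mathrm{int}(K_i)\setminus\bigcup_{j<i}K_j$ are open and disjoint. Their union is dense in $X$, since the boundaries of the $K_i$ are nowhere dense. Hence the sets $X_i\triangleq\mathrm{cl}(O_i)\setminus\bigcup_{j<i}\mathrm{cl}(O_j)$ partition $X$, and $O_i\subseteq X_i\subseteq\mathrm{cl}(O_i)\subseteq K_i$. They are therefore ample, and we set $\gamma(x)\triangleq(x,s_i(x))$ on $X_i$. ∎

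The second lemma reduces Theorem 1 to one variable. Let $\mathcal C$ be the open set of $\varphi\in\mathcal F^k$ whose Hessian in $w$ is uniformly positive definite, with $\mathcal C\triangleq\mathcal F^k$ if $m=1$. For $\varphi\in\mathcal C$, set $f_\varphi(x,t)\triangleq\min_w\varphi(x,t,w)$. The minimizers of $f_\varphi(x,\cdot)$ are the first coordinates of the points of $Z_\varphi(x)$. Adding a function of $(x,t)$ to $\varphi$ adds the same function to $f_\varphi$.

**Lemma 2.** *The function $f_\varphi$ is $C^k$. If $\varphi_n\to\varphi$ in $\mathcal C$, then $f_{\varphi_n}\to f_\varphi$ in $C^k$ on compact sets.*

*Proof.* By the implicit function theorem, the minimizer $w(x,t)$ is $C^{k-1}$, and $Df_\varphi(x,t)=D_{x,t}\varphi(x,t,w(x,t))$. Thus $f_\varphi$ is $C^k$, and its derivatives up to order $k$ are continuous functions of those of $\varphi$ at $(x,t,w(x,t))$. By strong convexity, the minimizers for $\varphi_n$ converge uniformly to $w$. ∎

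The same proof applies to the local minimum value near a nondegenerate local minimizer.

The third lemma is a form of multijet transversality. Let $\mathcal P_j$ be the space of polynomials on $\mathbb R^m$ of degree at most $j$ that vanish at $0$. The *jet* $T^j\varphi(x,z)\in\mathcal P_j$ is the Taylor polynomial of $h\mapsto\varphi(x,z+h)-\varphi(x,z)$.

We use the following facts from [3, Chapter 2]. Sets defined by first-order formulas over the reals are semialgebraic. A semialgebraic set is a finite union of submanifolds, hence σ-compact. Semialgebraic injections preserve dimension. A semialgebraic function is continuous on each piece of some finite semialgebraic partition of its domain. Finally, $\dim(\mathrm{cl}(A)\setminus A)<\dim A$ for every nonempty semialgebraic $A$.

We say that a semialgebraic set $S\subseteq\mathcal P_\kappa$ *has weight* $\omega\in\mathbb N^*$ if there is a semialgebraic set $S^+\subseteq\mathcal P_{\kappa+1}$, of codimension at least $m+\omega-1$, with the following property. Whenever a $C^\infty$ function has a local minimum at $0$ and its $\kappa$-jet there lies in $S$, its $(\kappa+1)$-jet lies in $S^+$. For instance, $\mathcal P_\kappa$ has weight $1$, since the gradient vanishes at a minimum.

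**Lemma 3.** *Let $S_1,\dots,S_q$ have weights $\omega_1,\dots,\omega_q$ with $\sum_i\omega_i\ge d+2$. For generic $\varphi\in\mathcal F^k$, there are no $x\in X$ and distinct $z_1,\dots,z_q\in Z_\varphi(x)$ with $T^\kappa\varphi(x,z_i)\in S_i$ for all $i$.*

*Proof.* Require in addition that the jets lie in given compact subsets of the $S_i$, and that the $z_i$ are at mutual distance at least $1/n$. By Lemma 1, the objectives admitting such points form a closed set. Countably many of these sets cover all exceptions, so it suffices to show that the conclusion holds on a dense set.

Given $\varphi$, choose $R$ such that all subproblem solutions of all nearby objectives satisfy $\|z\|<R$. After a small perturbation, $\varphi$ is $C^\infty$ on $\{\|x\|<2,\ \|z\|<R\}$. Let $p$ range over the space $\mathcal Q$ of polynomials in $z$ of a fixed large degree. For distinct $z_i$ in this region, consider the map

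$$(x,z_1,\dots,z_q,p)\mapsto\Big(\big(T^{\kappa+1}(\varphi+p)(x,z_i)\big)_{i\ge1},\ \big((\varphi+p)(x,z_i)-(\varphi+p)(x,z_1)\big)_{i\ge2}\Big).$$

It is a submersion by Hermite interpolation. The set $\prod_iS_i^+\times\{0\}$ has codimension at least $\sum_i(m+\omega_i-1)+q-1>d+qm$. Its preimage is thus a finite union of manifolds of dimension less than $\dim\mathcal Q$, and its projection to $\mathcal Q$ is null. Take $p$ small outside this projection, and multiply it by a cutoff in $z$ equal to $1$ for $\|z\|\le R$. Adding the result to $\varphi$ gives an objective satisfying the conclusion. ∎

Taking $q=d+2$ and $S_i=\mathcal P_\kappa$ shows that, for every $d$ and generic $\varphi$,

$$|Z_\varphi(x)|\le d+1\quad\text{for all }x\in X.\tag{1}$$

#### 3.3.2 Proof of Theorem 1

In this section $d>\kappa$. A *flat minimizer* of $\varphi\in\mathcal C$ is a point $(x,t)\in\mathrm{int}(X)\times\mathbb R$ such that $t$ minimizes $f_\varphi(x,\cdot)$ globally and $\partial_t^if_\varphi(x,t)=0$ for $1\le i\le\kappa$.

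We first show that such points persist. The implicit function theorem does not suffice: the last equation may be merely continuous, and a solution of the equations need not be a minimizer. We solve all equations but the last implicitly, and the last by minimization.

**Lemma 4.** *Let $e$ be $C^\infty$ near the origin of $\mathbb R^p\times\mathbb R$, with $e(0,t)=ct^{\kappa+2}$ near $t=0$ for some $c>0$. Assume that the vectors $\nabla_x\partial_t^ie(0,0)$, $0\le i\le\kappa$, are linearly independent. Let $e_n\to e$ in $C^\kappa$ on a neighbourhood of the origin. Then there are $r>0$ and $(x_n,t_n)\to(0,0)$ such that, for large $n$,*

$$\partial_t^ie_n(x_n,t_n)=0\quad(0\le i\le\kappa)\qquad\text{and}\qquad e_n(x_n,\cdot)\ge0\ \text{ on }[-r,r].$$

*Proof.* Restrict $x$ to a subspace of dimension $\kappa+1$, with linear coordinates $(u,\lambda)\in\mathbb R^\kappa\times\mathbb R$ in which the differential at $0$ of $x\mapsto(\partial_t^ie(x,0))_{i=0}^{\kappa}$ is the identity. Set $E\triangleq(\partial_t^ie)_{i=0}^{\kappa-1}$ and define $E_n$ likewise, so that $E_n\to E$ in $C^1$. Choose $R>0$ and then $r>0$ such that

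$$\|\partial_uE-\mathrm{Id}\|<\tfrac14\quad\text{and}\quad\|E(0,\lambda,t)\|<\tfrac R2\qquad\text{for }\|u\|\le R,\ |\lambda|\le r,\ |t|\le r.$$

The same bounds hold for $E_n$ when $n$ is large.

The map $u\mapsto u-E(u,\lambda,t)$ is a $\frac14$-contraction of the ball of radius $R$ into its interior. So $E(\cdot,\lambda,t)$ has a unique zero $\xi(\lambda,t)$ there, and $\|\xi(\lambda,t)\|\le\frac43\|E(0,\lambda,t)\|$. Likewise $E_n(\cdot,\lambda,t)$ has a unique zero $\xi_n(\lambda,t)$. The map $\xi$ is $C^\infty$, each $\xi_n$ is $C^1$, and $\xi_n\to\xi$ uniformly. Define

$$H(\lambda,t)\triangleq(\partial_t^\kappa e)(\xi(\lambda,t),\lambda,t),$$

and define $H_n$ likewise from $e_n$ and $\xi_n$. Then $H_n$ is continuous and $H_n\to H$ uniformly.

Our coordinates give $\partial_\lambda H(0,0)=1$. Since $E(0,0,t)=O(|t|^3)$, we have $\xi(0,t)=O(|t|^3)$, and so $H(0,t)=\frac c2(\kappa+2)!\,t^2+O(|t|^3)$. Reduce $r$ so that $\partial_\lambda H>0$ on $[-r,r]^2$ and $H(0,t)>0$ for $0<|t|\le r$. The function $\lambda\mapsto\min_{|t|\le r}H(\lambda,t)$ is then strictly increasing and vanishes at $0$. By the intermediate value theorem, for large $n$ there are $\lambda_n\to0$ and $t_n\in[-r,r]$ with

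$$H_n(\lambda_n,t_n)=0\qquad\text{and}\qquad H_n(\lambda_n,\cdot)\ge0\ \text{ on }[-r,r].$$

Every accumulation point of $(t_n)$ is a zero of $H(0,\cdot)$, so $t_n\to0$. Hence $x_n\triangleq(\xi_n(\lambda_n,t_n),\lambda_n)\to0$, and the required derivatives vanish at $(x_n,t_n)$.

It remains to prove nonnegativity. We omit $\lambda_n$ from the notation. Let $A(\tau,t)\triangleq\partial_uE_n(\xi_n(\tau),t)$, and let $b$ be the last basis vector of $\mathbb R^\kappa$. At $(\xi_n(\tau),\tau)$ we have $\partial_tE_n=H_n(\tau)b$, because the other components of $\partial_tE_n$ are components of $E_n$. Differentiating $E_n(\xi_n(\tau),\tau)=0$ thus gives $A(\tau,\tau)\xi_n'(\tau)=-H_n(\tau)b$. Since $E_n(\xi_n(t),t)=0$, we obtain

$$E_n(\xi_n(t_n),t)=-\int_{t_n}^tA(\tau,t)\xi_n'(\tau)\,d\tau=\int_{t_n}^tH_n(\tau)\,A(\tau,t)A(\tau,\tau)^{-1}b\,d\tau.$$

Now $\|A(\tau,t)A(\tau,\tau)^{-1}-\mathrm{Id}\|\le\frac12\cdot\frac43<1$, so the last component of the integrand is nonnegative. Therefore $(t-t_n)\,\partial_t^{\kappa-1}e_n(x_n,t)\ge0$ on $[-r,r]$. By Taylor's formula, for some $\tau$ between $t_n$ and $t$,

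$$e_n(x_n,t)=\partial_t^{\kappa-1}e_n(x_n,\tau)\,\frac{(t-t_n)^{\kappa-1}}{(\kappa-1)!}.$$

This is nonnegative because $\kappa-1$ is odd. ∎

Next we place a second solution beside a flat minimizer, with a barrier on each side of it. A *box* is a set $Q\times I$, where $Q\subseteq\mathrm{int}(X)$ is open and $I$ is an open interval. A *trap* of $\varphi$ in this box consists of $x\in Q$ and $t_0<t_1<t_2<t_3<t_4$ in $I$ such that $(x,t_0)$ is a flat minimizer, $t_2$ also minimizes $f_\varphi(x,\cdot)$, and

$$f_\varphi(x,t_0)<f_\varphi(x,t_1),\qquad f_\varphi(x,t_4)<f_\varphi(x,t_3).\tag{2}$$

**Lemma 5.** *Let $\varphi\in\mathcal C$ have a flat minimizer in a box $Q\times I$. Then every neighbourhood of $\varphi$ contains a nonempty open set of objectives that have a trap in $Q\times I$.*

*Proof.* Write $f\triangleq f_\varphi$. To simplify notation, let the flat minimizer be $(0,0)$, with $f(0,0)=0$. We add three arbitrarily small functions of $(x,t)$ to $\varphi$, and keep the name $f$ after each addition.

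*Step 1: flattening.* All derivatives of $f(0,\cdot)$ up to order $k$ vanish at $0$. For $k=\kappa+1$, the last one vanishes because its order is odd and $0$ is a minimizer. Hence $\partial_t^if(0,t)=o(|t|^{k-i})$ for $i\le k$. If $\theta$ is a cutoff equal to $1$ on $[-1,1]$, Leibniz's rule shows that $\theta(t/\delta)f(0,t)\to0$ in $C^k$ as $\delta\to0$.

Fix a small $\delta$ with $[-\delta,\delta]\subset I$, and set $t_j\triangleq j\delta/5$ for $0\le j\le4$. Choose a $C^\infty$ function $\psi\ge0$, constant outside a compact set and vanishing only at $t_0$ and $t_2$. We require that $\psi(t)=t^{\kappa+2}$ near $t_0=0$, that $\psi(t)=(t-t_2)^2$ near $t_2$, and that $\psi(t_4)<\psi(t_3)$. Add $\eta\psi(t)-\theta(t/\delta)f(0,t)$ with $\eta>0$ small. Now $f(0,\cdot)=\eta\psi$ on $[-\delta,\delta]$, its minimizers are exactly $t_0$ and $t_2$, and (2) holds at $x=0$. The next two steps leave $f(0,\cdot)$ unchanged.

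*Step 2: smoothing.* Fix a cutoff $\beta_1$ equal to $1$ near $(0,t_0)$ and $(0,t_2)$. Let $\tilde f$ be a fine mollification of $f$, and add $\beta_1(x,t)\big[(\tilde f-f)(x,t)-(\tilde f-f)(0,t)\big]$. Near the two points, the new $f$ equals $\tilde f(x,t)-\tilde f(0,t)+\eta\psi(t)$, so it is $C^\infty$ there.

*Step 3: independence.* Let $J$ be a small closed interval centred at $t_2$, and set $V(x)\triangleq\min_Jf(x,\cdot)$ and $e\triangleq f-V$. The minimizer $t_2$ is nondegenerate, so $V$ is $C^\infty$ near $0$. Let $\beta_2$ be a cutoff equal to $1$ near the origin and vanishing for $t\in J$. Adding $\beta_2(x,t)\sum_{i=0}^\kappa\langle v_i,x\rangle t^i/i!$ leaves $V$ unchanged and shifts $\nabla_x\partial_t^ie(0,0)$ by $v_i$. Since $d\ge\kappa+1$, arbitrarily small $v_i$ make these $\kappa+1$ vectors independent.

Call the resulting objective $\varphi^\circ$, and let $\varphi_n\to\varphi^\circ$. Set $V_n(x)\triangleq\min_Jf_{\varphi_n}(x,\cdot)$. By Lemma 2 and the comment after it, $f_{\varphi_n}-V_n\to e$ in $C^k$ near the origin. Lemma 4 provides $r>0$ and points $(x_n,\tau_n)\to(0,0)$. By Lemma 1, for large $n$, all minimizers of $f_{\varphi_n}(x_n,\cdot)$ lie in $[-r,r]\cup J$. The minimum over each of these two intervals equals $V_n(x_n)$. So $(x_n,\tau_n)$ is a flat minimizer, and the minimizer over $J$, which tends to $t_2$, is global too. The inequalities (2) persist.

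Thus $\varphi_n$ has a trap in $Q\times I$ for large $n$. The sequence was arbitrary, so all objectives near $\varphi^\circ$ have one. ∎

A category argument now produces traps at all scales simultaneously.

**Lemma 6.** *A generic $\varphi\in\mathcal C$ satisfies the following for every box $Q\times I$:*

*a) if the box contains a flat minimizer, then it contains a trap;*

*b) if some $f_\varphi(x,\cdot)$ with $x\in Q$ has a minimizer in $I$, then some $f_\varphi(\bar x,\cdot)$ with $\bar x\in Q$ has all its minimizers in $I$.*

*Proof.* Consider the countably many pairs $K\subset W$ in which $K$ is a product of compact intervals, $W$ is a box that is a product of open intervals, and all endpoints are rational. Every point of every box lies in such a $K$ with $W$ inside that box. It therefore suffices to show, for each pair, that each implication holds on a dense open set when its hypothesis refers to $K$ and its conclusion to $W$.

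For a), the objectives with no flat minimizer in $K$ form an open set, by Lemmas 1 and 2. Its union with the interior of the set of objectives having a trap in $W$ is dense, by Lemma 5.

For b), Lemma 1 shows that the objectives failing the hypothesis form an open set, as do those satisfying the conclusion. Their union is dense. Indeed, if $(x,\tau)\in K$ and $\tau$ minimizes $f_\varphi(x,\cdot)$, then adding $\eta\big(1-\exp(-(t-\tau)^2)\big)$ with any $\eta>0$ makes $\tau$ the only minimizer. ∎

We say that $t$ is *reachable from $\sigma$ at $x$* if $f_\varphi(x,\cdot)$ is nonincreasing along the segment from $\sigma$ to $t$. The next proposition serves both Theorem 1 and Theorem 3.

**Proposition 2.** *Let $\varphi\in\mathcal C$ have a flat minimizer and satisfy the conclusions of Lemma 6. Let $\sigma_1,\dots,\sigma_n:X\to\mathbb R$ be continuous. Then there are an open set $\mathcal X\subseteq X$, a point $\bar x\in\mathcal X$, and an open interval $I'$ containing all minimizers of $f_\varphi(\bar x,\cdot)$, such that no point of $I'$ is reachable from any $\sigma_i(x)$ at any $x\in\mathcal X$.*

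*Proof.* Set $\mathcal I(x,t)\triangleq\{i:\sigma_i(x)=t\}$. Among the flat minimizers, choose one, $a$, for which $\mathcal I(a)$ has the fewest elements. By continuity, there is a box $Q\times I$ containing $a$ such that $\sigma_i(Q)\cap I=\emptyset$ for all $i\notin\mathcal I(a)$.

This box contains a trap $(x^\circ,t_0,\dots,t_4)$. We have $\mathcal I(x^\circ,t_0)\subseteq\mathcal I(a)$, and equality follows from the choice of $a$. Thus $\sigma_i(x^\circ)=t_0$ for all $i\in\mathcal I(a)$. Choose an open neighbourhood $\mathcal X\subseteq Q$ of $x^\circ$ on which (2) holds and on which

$$\sigma_i(x)<t_1\quad\text{and}\quad f_\varphi(x,\sigma_i(x))<f_\varphi(x,t_1)\qquad\text{for all }i\in\mathcal I(a).$$

Set $I'\triangleq{]t_1,t_3[}$, and consider a segment from $\sigma_i(x)$ to a point of $I'$, with $x\in\mathcal X$. If $i\in\mathcal I(a)$, the segment passes through $t_1$, where the value exceeds the starting value. Otherwise it starts outside $I$, so it passes through $t_0$ and then $t_1$, or through $t_4$ and then $t_3$. In every case its endpoint is not reachable. Finally, Lemma 6.b), applied to the box $\mathcal X\times I'$ containing $(x^\circ,t_2)$, provides $\bar x$. ∎

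*Proof of Theorem 1.* Let $\varphi_n\to\varphi_0$. Apply Lemma 4 to $e\triangleq f_0(x,t)-v$ and $e_n\triangleq f_{\varphi_n}(x,t)-v$, with parameter $(x,v)\in\mathbb R^{d+1}$. The gradients in that lemma are nonzero multiples of the basis vectors associated with $v,x_1,\dots,x_\kappa$, so they are independent. We obtain $(x_n,t_n)\to(0,0)$ such that $t_n$ minimizes $f_{\varphi_n}(x_n,\cdot)$ on $[-r,r]$, with vanishing derivatives of orders $1,\dots,\kappa$. The only minimizer of $f_0(0,\cdot)$ is $0$, so Lemma 1 shows that $t_n$ is a global minimizer for large $n$. Hence every objective in some open neighbourhood $\mathcal U\subseteq\mathcal C$ of $\varphi_0$ has a flat minimizer.

A generic $\varphi\in\mathcal U$ satisfies (1), which is claim a), and the conclusions of Lemma 6. Given continuous maps $s_1,\dots,s_n:X\to\mathbb R^m$, apply Proposition 2 to their first coordinates $\sigma_i$. Each $\sigma_i(\bar x)$ is reachable from itself, so it lies outside $I'$. Therefore no $s_i(\bar x)$ belongs to $Z_\varphi(\bar x)$, and $N(\varphi)=+\infty$. Proposition 1 completes the proof of b). ∎

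#### 3.3.3 Proof of Theorem 2

Let $G$ be the semialgebraic set of $P\in\mathcal P_\kappa$ such that $P(h)\ge c\|h\|^\kappa$ near $0$ for some $c>0$. Solutions whose jets lie outside $G$ play the role of flat minimizers. We first show that allowing several variables does not lower their codimension.

**Lemma 7.** *The set $\mathcal P_\kappa\setminus G$ has weight $\kappa+1$.*

*Proof.* Let $\ell$ range over the $2m$ signed coordinate functions $h\mapsto\pm h_i$. For $P\in\mathcal P_{\kappa+1}$, $\tau>0$ and $j\in\{\kappa,\kappa+1\}$, define

$$v_{P,\ell}(\tau)\triangleq\min\{P(h):\ell(h)=\|h\|_\infty=\tau\},\qquad A_{j,\ell}\triangleq\Big\{P:\nabla P(0)=0,\ \liminf_{\tau\searrow0}\frac{v_{P,\ell}(\tau)}{\tau^j}=0\Big\}.$$

Let $L_{j,\ell}$ be the span of the linear forms and of $\ell^2,\dots,\ell^j$. It has dimension $m+j-1$.

The set $A_{j,\ell}$ meets each translate of $L_{j,\ell}$ at most once. Indeed, two of its points in one translate have the same gradient at $0$, so they differ by $q(\ell)$ with $q\in\mathrm{span}(\tau^2,\dots,\tau^j)$. We have $v_{P+q(\ell),\ell}=v_{P,\ell}+q$. If $q\ne0$, then $q(\tau)/\tau^j$ has a nonzero, possibly infinite, limit, so the two lower limits cannot both be $0$. Thus $A_{j,\ell}$ injects into $\mathcal P_{\kappa+1}/L_{j,\ell}$ and has codimension at least $m+j-1$.

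For a coordinate function $\ell'\ne\pm\ell$, let $B_{\ell,\ell'}$ consist of the $P\in A_{\kappa,\ell}$ such that

$$\inf\{\nabla^2P(0)[\zeta,\zeta]:\ell(\zeta)=0,\ \ell'(\zeta)=1\}=0.$$

Adding an element of $L_{\kappa,\ell}$ does not change this infimum, while adding $s\ell'^2$ shifts it by $2s$. So $B_{\ell,\ell'}$ meets each translate of $L_{\kappa,\ell}\oplus\mathbb R\ell'^2$ at most once. The union $S^+$ of all the sets $A_{\kappa+1,\ell}$ and $B_{\ell,\ell'}$ is therefore semialgebraic, of codimension at least $m+\kappa$.

Let $g$ be $C^\infty$ with a local minimum $g(0)=0$ and with $\kappa$-jet outside $G$. Then $\liminf_{h\to0}g(h)/\|h\|^\kappa=0$. We must show that its $(\kappa+1)$-jet $P$ lies in $S^+$. Since $g\ge0$ near $0$ and $g-P=O(\|h\|^{\kappa+2})$, the condition $\liminf g(h)/\|h\|^j=0$ implies that $P\in A_{j,\ell}$ for some $\ell$. If this condition holds for $j=\kappa+1$, we are done.

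Otherwise, $P\in A_{\kappa,\ell}$ for some $\ell$, and $g(h)\ge c\|h\|^{\kappa+1}$ near $0$ with $c>0$. Suppose that $\ker\nabla^2g(0)$ has dimension at most $1$. By the splitting lemma [9], $g=a(t)+\|w\|^2$ in suitable smooth local coordinates $(t,w)\in\mathbb R\times\mathbb R^{m-1}$. The order of vanishing of $a$ is at most $\kappa+1$. It is even because $a\ge0$, so it is at most $\kappa$. This contradicts $\liminf g(h)/\|h\|^\kappa=0$.

Hence the kernel has dimension at least $2$ and contains some $\zeta\ne0$ with $\ell(\zeta)=0$. After scaling, $\ell'(\zeta)=1$ for some coordinate $\ell'\ne\pm\ell$. The Hessian is positive semidefinite, so $P\in B_{\ell,\ell'}$. ∎

Write $M\triangleq M_\varphi$. Two distinct points of $M$ with the same image under $\chi$ are called *partners*. Set $M_0\triangleq M$. Let $M_{i+1}$ be the set of $a\in M_i$ such that every neighbourhood of $a$ contains a point of $M_i$ together with one of its partners in $M$. These sets are compact and decreasing. The next lemma shows that partners disappear after $d$ steps.

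**Lemma 8.** *If $d\le\kappa$, then for generic $\varphi\in\mathcal F^k$ no point of $M_d$ has a partner.*

*Proof.* On $G$, define the positive semialgebraic function

$$\rho(P)\triangleq\sup\{c\in{]0,1]}:P(h)\ge c\|h\|^\kappa\text{ whenever }\|h\|\le c\}.$$

Set $G_0\triangleq G$, and let $G_{i+1}$ be the set of discontinuity points of $\rho_{|G_i}$. Partition $G_i$ into finitely many semialgebraic sets $A$ on which $\rho$ is continuous. Each discontinuity point lies in some $\mathrm{cl}(A)\setminus A$, so $G_{i+1}$ is empty or of smaller dimension than $G_i$. Elements of $G$ have zero gradient at $0$. Hence $G_i$ has codimension at least $m+i$, and it has weight $i+1$.

Apply Lemma 3 to the pair $(\mathcal P_\kappa\setminus G,\mathcal P_\kappa)$, of total weight $\kappa+2\ge d+2$, and to the pair $(G_d,\mathcal P_\kappa)$, of total weight $d+2$. For generic $\varphi$, every point with a partner then has its $\kappa$-jet in $G_0\setminus G_d$.

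It remains to show by induction that every $a\in M_i$ with a partner has its jet in $G_i$. This holds for $i=0$. Let $a\in M_{i+1}$ have a partner. Its jet $P$ lies in $G_i$, since $a\in M_i$. Take $a_n\in M_i$ tending to $a$, with partners $a_n+(0,h_n)$ where $h_n\to0$. The jets $P_n$ at $a_n$ lie in $G_i$ and tend to $P$. Since $\varphi$ is $C^\kappa$,

$$0=\varphi(a_n+(0,h_n))-\varphi(a_n)=P_n(h_n)+o(\|h_n\|^\kappa).$$

This forces $\rho(P_n)\to0$, while $\rho(P)>0$. Hence $P\in G_{i+1}$. ∎

A *sheet* is a compact, possibly empty, subset of $M$ on which $\chi$ is injective. For $a\in M$, let $\nu(a)$ be the least number of sheets covering a neighbourhood of $a$ in $M$.

To assemble local sheets we use Ostrand's theorem [12] in the following form. Every open cover of an open set $O\subseteq\mathbb R^d$ is refined by a cover of $O$ that is locally finite in $O$, consists of sets closed in $O$, and splits into $d+1$ families of pairwise disjoint sets.

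**Lemma 9.** *Assume (1). Let $F\subseteq C\subseteq M$ be compact sets such that no point of $F$ has a partner in $C$, and such that $\nu\le n$ on $C\setminus F$, with $n\ge1$. Then $(d+1)^2n$ sheets cover $C$.*

*Proof.* Let $O\triangleq\mathbb R^d\setminus\chi(F)$. Over each $x\in O$, the set $C$ has at most $d+1$ points, all outside $F$. By compactness, $(d+1)n$ sheets cover the part of $C$ above some neighbourhood of $x$. Refine these neighbourhoods by Ostrand's theorem into families $\mathcal K_0,\dots,\mathcal K_d$. For each set $K$ in these families, choose sheets $\Sigma_{K,i}$, $1\le i\le(d+1)n$, covering $C\cap\chi^{-1}(K)$. Define

$$\Sigma^{j,i}\triangleq F\cup\bigcup_{K\in\mathcal K_j}\big(C\cap\chi^{-1}(K)\cap\Sigma_{K,i}\big).$$

These $(d+1)^2n$ sets cover $C$. The map $\chi$ is injective on each, because it is injective on $F$ and the sets of $\mathcal K_j$ are disjoint subsets of $O$. Each is also closed. Indeed, a limit point above $O$ belongs to it by local finiteness, and a limit point above $\chi(F)$ lies in $C\cap\chi^{-1}(\chi(F))=F$. ∎

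*Proof of Theorem 2.* A generic $\varphi$ satisfies (1) and the conclusion of Lemma 8. We show by induction that $\nu\le(d+1)^{2i}$ on $M\setminus M_{i+1}$. For $i=0$, every point of $M\setminus M_1$ has a compact neighbourhood in $M$ that is a sheet. For $i\ge1$, let $a\in M_i\setminus M_{i+1}$. It has a compact neighbourhood $C$ in $M$ such that no point of $F\triangleq C\cap M_i$ has a partner in $C$. Lemma 9 and the induction hypothesis give $\nu(a)\le(d+1)^{2i}$.

Lemma 9 with $C=M$ and $F=M_d$ now covers $M$ by $(d+1)^{2d}$ sheets. Each sheet is the graph of a continuous map on a compact subset of $X$, and this map extends to $X$ by Tietze's theorem. Thus $N(\varphi)\le(d+1)^{2d}$, and Proposition 1 concludes. ∎

## 4 Application to composite problems with a multistart oracle

This section takes $m=1$, so that $f_\varphi=\varphi$. We consider the composite greybox objective $\varphi(x,t)+\varepsilon(x)$, in the spirit of [1, Section 5], where $\varphi$ is known and $\varepsilon:X\to\mathbb R$ is a blackbox. The solutions of the subproblems do not depend on $\varepsilon$. One may therefore hope to prepare, from $\varphi$ alone, initial guesses that let a local solver act as an oracle.

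**Definition 2.** Let $\sigma_1,\dots,\sigma_n:X\to\mathbb R$ be continuous. A *multistart oracle* $\hat\gamma$ based on these maps selects, for each $x$ and $i$, a point $t_i(x)$ reachable from $\sigma_i(x)$ at $x$. It returns a pair $(x,t_i(x))$ with the lowest value of $\varphi$.

This definition covers gradient flow, and gradient descent with steps at most $1/\sup|\partial_t^2\varphi|$, whether stopped early or run to the limit. It does not cover line searches that jump over a barrier.

**Theorem 3.** *Let $m=1$.*

*a) If $d>\kappa$, a generic $\varphi\in\mathcal U$ has the following property. For every finite family of continuous starting maps, there are a convex quadratic $\varepsilon$ and $\eta>0$ such that every multistart oracle based on this family satisfies*

$$\inf_{x\in X}\big[\varphi(\hat\gamma(x))+\varepsilon(x)\big]\ \ge\ \eta+\min_{(x,t)\in X\times\mathbb R}\big[\varphi(x,t)+\varepsilon(x)\big].$$

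*b) If $d\le\kappa$, a generic $\varphi\in\mathcal F^k$ admits at most $(d+1)^{2d}$ continuous starting maps such that every multistart oracle based on them solves every subproblem globally, for every $\varepsilon$.*

*Proof.* For a), take $\mathcal X$, $\bar x$ and $I'$ from Proposition 2, and let $\Phi(\bar x)=\min\varphi(\bar x,\cdot)$. By coercivity, the minimum of $\varphi(\bar x,\cdot)$ on $\mathbb R\setminus I'$ equals $\Phi(\bar x)+2\eta$ for some $\eta>0$. For $x\in\mathcal X$, no $t_i(x)$ lies in $I'$. Since $\varphi$ is Lipschitz in $x$ uniformly in $t$, there is $\delta>0$, independent of $\hat\gamma$, such that $\varphi(\hat\gamma(x))\ge\Phi(\bar x)+\eta$ whenever $\|x-\bar x\|\le\delta$.

Set $\varepsilon(x)\triangleq\Lambda\|x-\bar x\|^2$, with $\Lambda>0$ so large that $\inf\varphi+\Lambda\delta^2\ge\Phi(\bar x)+\eta$. The left side of the claimed inequality is then at least $\Phi(\bar x)+\eta$, while the minimum on the right is at most $\Phi(\bar x)$.

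For b), use the maps given by Theorem 2. At each $x$, one of them is already a global solution, and so is every point reachable from it. ∎

In case a), even an exact global solution of the reformulated problem does not yield a global solution of the original one. Thus [1, Theorem 1.a)] does not extend to these oracles, whichever finite family of starting maps is prepared from $\varphi$.

## 5 General discussion

### 5.1 Comments on the threshold

Theorem 1 concerns the hypotheses of [1]. It does not show that the method of [1] fails when an exact oracle is available. In our setting $\Phi$ is continuous on the ample set $X$, so the analysis of the covering step [2] applies. The transfer of local solutions needs only the continuity of $\chi$, as observed in [1, Section 7.1]. What is lost above the threshold is the representation of the oracle by finitely many continuous maps and, for $m=1$, its implementation by finitely many descents.

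The obstruction concerns exact solutions. The gap $\eta$ in Theorem 3 depends on the starting maps, and for any prescribed tolerance a fine finite grid of constant starting points is enough.

The parity in the threshold comes from minimality. Once the derivatives of orders $1,\dots,\kappa$ vanish at a minimizer in one variable, the next one vanishes as well. An additional odd derivative therefore does not prevent the flattening in Lemma 5.

### 5.2 Perspectives for future work

Our results use Baire category. We do not know whether the failure in Theorem 1 also occurs for almost every objective in $\mathcal U$ in the sense of prevalence. We have not treated constraints on $z$, which create further types of degenerate solutions. Finally, the barriers used in Theorem 3 are one-dimensional, and we leave open whether a similar lower bound holds for gradient descent when $m\ge2$.
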